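\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newcommand{\Hs}[1]{\mathcal{H}_{\mathrm{#1}}}
\newcommand{\BX}{\mathrm{BrierEx}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\Fix}{Fix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{propA}{Proposition A}

\title{One Anchor Is Enough: Triangles and a Short Proof of the Blind-Spot Theorems for Order Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging a language model's prediction over a few orderings of its options cancels some order effects and keeps others. \citet{yuan} determined which: a coset design keeps a blind spot of known dimension, rotation keeps all precedence cycles, and four balance axioms correspond exactly to the removal of four kinds of effect. We give a shorter proof of these results at full strength. It rests on two one-line identities. The first reduces cancellation to a check at a single anchor, which settles all the axioms at once. The second writes precedence as a position difference plus a sum of oriented triangles. The original Fourier argument for weighted Williams designs becomes the subtraction of two triangles. We also derive by hand the small-case constants that were previously established by computer.
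\end{abstract}

\section{Introduction}\label{sec:intro}

A language model's choice among $K$ options can depend on how they are listed \citep{zheng}. Averaging over all $K!$ lists would remove this dependence, but in practice one averages over a small design, such as the $K$ rotations or a Williams square \citep{williams}. \citet{yuan} describe exactly what such a design removes. Their main result has two halves. Their Theorem~1 computes the blind spot of a coset design and shows that rotation keeps every precedence cycle. Their Theorem~2 matches balance axioms with cancelled effects and shows that, for even $K$, Williams squares meet all the axioms with the fewest possible rows.

The original proof first builds an orthogonal decomposition of the functions on $S_K$ and then does a separate computation for each axiom. Neither step is necessary. Each axiom says that certain functions sum to zero over the rows, and those functions span the effect to be cancelled. Moving the anchor only permutes them. \emph{Balance at one anchor is cancellation at every anchor.}

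Our contributions are:
\begin{itemize}
\setlength{\itemsep}{1pt}
\item \textbf{One argument for all axioms.} Two short lemmas give the whole axiom--mode correspondence and the behavior of rotation (Appendix~\ref{app:lemmas}).
\item \textbf{No Fourier analysis.} An explicit curl function isolates each reversal pair of Williams rows, which gives the row-weight law (Appendix~\ref{app:thm2}).
\item \textbf{No machine checks.} The seed counts and retention rates in the original statements are proved by hand, the rates for every even $K$ (Appendix~\ref{app:constants}).
\end{itemize}

\section{Theory: What Balance Cancels}\label{sec:theory}

We state both theorems in their longer form, from the appendix of \citet{yuan}, and keep the original numbering of parts. Their numerical clauses are collected in Proposition~A.

\subsection{Orders, designs, and modes}\label{sec:setup}

Items and slots are labeled $0,\dots,K-1$, and labels are added modulo $K$. An order $\pi\in S_K$ is the list $(\pi(0),\dots,\pi(K-1))$, and the integer $p_x(\pi)=\pi^{-1}(x)$ is the position of item $x$. Put $(R_gv)(\pi)=v(\pi g)$, $c(s)=s+1$ and $r(s)=K-1-s$, so that $R_c$ rotates the list and $R_r$ reverses it. A function is \emph{even} or \emph{odd} if $R_rv=v$ or $R_rv=-v$. Norms use the uniform law on $S_K$, and $L^2_0$ is the space of real functions of mean zero.

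A \emph{readout} is a map $f:S_K\to\R^C$, with centered part $f_0=f-\mathbb Ef$. Operators act on each coordinate. A \emph{design} is a multiset $D$ of $m$ orders, its \emph{rows}. At the \emph{anchor} $\sigma\in S_K$ it estimates $\mathbb Ef$ by $(T_Df)(\sigma)$, where $T_D=\frac1m\sum_{d\in D}R_d$. Its mean squared error at a uniform anchor is $\BX(D)=\|T_Df_0\|^2$. For a subgroup $H$ we write $P_H=T_H$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Axiom & Requirement on the rows & Generators & Span\\
\midrule
(S) & every item fills every slot $m/K$ times & $u_{xs}=\one[p_x=s]-1/K$ & $\Hs{un}$\\
(P) & every pair has each order $m/2$ times & $\phi_{xy}=\sgn(p_y-p_x)$ & $\Hs{prec}$\\
(R) & every $\tau$ occurs as often as $\tau r$ & $o_\tau=\one[\pi=\tau]-\one[\pi=\tau r]$ & $\Hs{odd}$\\
(A) & every pair is adjacent $2m/K$ times & $\alpha_{xy}=\one[|p_x-p_y|=1]-2/K$ & $\Hs{adj}$\\
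\bottomrule
\end{tabular}
\caption{\textbf{Each axiom says that its generators sum to zero over the rows.} Here $x\ne y$. All generators have mean zero, and $\Hs{odd}$ is the space of all odd functions.}
\label{tab:axioms}
\end{table}

Table~\ref{tab:axioms} defines the four axioms and four spaces, of which $\Hs{un}$ is called \emph{unary}. The \emph{curl}, \emph{symmetric-adjacency} and \emph{higher-even} modes are
\begin{align*}
\Hs{curl}&=\Big\{\textstyle\sum_{x<y}B_{xy}\phi_{xy}:\ B\text{ skew with zero row sums}\Big\},\\
\Hs{sa}&=(\Hs{un}+\Hs{adj})\ominus\Hs{un},\\
\Hs{he}&=L^2_0\ominus(\Hs{un}+\Hs{odd}+\Hs{sa}),
\end{align*}
where $\ominus$ denotes orthogonal complement. These are the spaces of \citet{yuan}. In particular, $\Hs{he}$ consists of the centered even functions orthogonal to $\Hs{un}$ and $\Hs{sa}$. Let $a$ and $h_+$ be the projections of $f_0$ onto $\Hs{sa}$ and $\Hs{he}$, and let $E_{\mathrm{he}}=\|h_+\|^2$.

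\subsection{Blind spots}

Let $\Fix(H)$ be the space of functions constant on each coset $\pi H$. The \emph{blind spot} of $H$ is $\Fix(H)\cap L^2_0$. For an irreducible representation $\nu$ of $S_K$, write $\chi_\nu$ for its character, $d_\nu$ for its degree and $I_\nu$ for its isotypic component.

\begin{theorem}[Coset blind spots; \citealp{yuan}]\label{thm:1}
Let $K\ge2$ and $D=gH$, where $H\le S_K$ has order $m$.
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item[(i)] $(T_Df_0)(\sigma)=(P_Hf_0)(\sigma g)$, and $\BX(D)=\|P_Hf_0\|^2$.
\item[(ii)] $P_H$ is the orthogonal projector onto $\Fix(H)$, which has dimension $K!/m$. The blind spot has dimension $K!/m-1$ per coordinate, and $(C-1)(K!/m-1)$ for probability-vector readouts.
\item[(iii)] The number $\mult_\nu(H)=\frac1m\sum_{h\in H}\chi_\nu(h)$ is a nonnegative integer, and $\dim(\Fix(H)\cap I_\nu)=d_\nu\mult_\nu(H)$. These dimensions sum to $K!/m-1$ over nontrivial $\nu$, and conjugating $H$ does not change them.
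\item[(iv)] $P_{\langle c\rangle}$ is the identity on $\Hs{curl}$ and zero on $\Hs{un}$.
\item[(v)] The count in (ii) can fail for non-cosets: if $K=3$ and $\rho$ is a $3$-cycle, then $T_{\{e,\rho\}}$ is invertible on $L^2_0$.
\end{enumerate}
\end{theorem}

\noindent\emph{Idea.} $P_H$ averages over cosets. Curl is spanned by orientations of triples, which rotation does not change.

\subsection{Axioms and the designs that meet them}

For a \emph{seed} $b\in S_K$, let $\zeta_b=b^{-1}cb$, $H_b=\langle\zeta_b\rangle$ and $D_b=\{c^tb:t\in\Z_K\}=bH_b$. The \emph{difference word} of $b$ has letters $\delta_s=b(s+1)-b(s)\in\Z_K$ for $0\le s\le K-2$. Let $N_j$ count the letters equal to $j$. The seed is a \emph{directed terrace} if its letters are distinct. Table~\ref{tab:seeds} lists the Williams seed $b_W$ and the Alt\_Terrace seeds $b_A$ of \citet{yuan}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
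\toprule
 & $K$ & Seed & Difference word\\
\midrule
$b_W$ & $2n$ & $(0,1,-1,2,-2,\dots,n)$ & $\delta_s=(-1)^s(s+1)$\\
$b_A$ & 6 & $(0,2,1,4,5,3)$ & $(2,5,3,1,4)$\\
$b_A$ & 8 & $(0,1,3,6,2,7,5,4)$ & $(1,2,3,4,5,6,7)$\\
$b_A$ & 10 & $(0,1,3,7,4,9,2,8,6,5)$ & $(1,2,4,7,5,3,6,8,9)$\\
\bottomrule
\end{tabular}
\caption{\textbf{The named seeds.}}
\label{tab:seeds}
\end{table}

\begin{theorem}[Axiom--mode correspondence; \citealp{yuan}]\label{thm:2}
Let $K\ge4$, and let $D$ be a design with $m$ rows. In (g)--(j), let $K=2n$.
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item[(a)] $T_D\Hs{un}=0$ iff (S).
\item[(b)] $T_D\Hs{prec}=0$ iff (P). Given (S), $T_D\Hs{curl}=0$ iff (P).
\item[(c)] $T_D\Hs{odd}=0$ iff (R), and (R) implies (P).
\item[(d)] Given (S), $T_D\Hs{sa}=0$ iff (A).
\item[(e)] (S) forces $K\mid m$ and (R) forces $2\mid m$, so together they force $\operatorname{lcm}(K,2)\mid m$.
\item[(f)] Given (S), (R) and (A), $T_Df_0=T_Dh_+$ and $\BX(D)=\|T_Dh_+\|^2\le E_{\mathrm{he}}$. For $D=gH$ this risk is $\|P_Hh_+\|^2$.
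\item[(g)] Every $D_b$ satisfies (S). It satisfies (R) iff $r\in H_b$ iff $br=c^nb$, and then $r=\zeta_b^n$, $\delta_{K-2-s}=-\delta_s$ and $\delta_{n-1}=n$. It satisfies (A) iff $N_j+N_{-j}=2$ for all $j\ne0$. Given (R), it satisfies (A) iff $b$ is a directed terrace.
\item[(h)] The seeds $b_W$ and $b_A$ give (S,R,A) designs of the least possible size $m=K$. Their blind spots have dimension $K!/K-1$ and lie in $\Hs{he}$. For $K=6,8,10$, the two seeds have different subgroups, different blind spots, and different risks on some readouts.
\item[(i)] The group $E_K=\langle c^2,r\rangle=\{c^{2j},c^{2j}r:0\le j<n\}$ has order $K$ and satisfies (S), (P) and (R). The pair $\{y,y+1\}$ is adjacent in $K$ rows for even $y$ and in $K-2$ rows for odd $y$, and no other pair is ever adjacent. So (A) fails, with largest frequency error $1-2/K$. The operator $P_{E_K}$ annihilates $\Hs{un}+\Hs{odd}$ but not $\Hs{sa}$, and $\BX(E_K)=\|P_{E_K}(a+h_+)\|^2$. It fixes the sign character iff $4\mid K$, while $P_{H_{b_W}}$ annihilates that character.
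\item[(j)] Let $\zeta=\zeta_{b_W}$ and $T_w=\sum_{k\in\Z_K}w_kR_{\zeta^k}$ with real weights. Then $T_w\Hs{curl}=0$ iff $w_k=w_{k+n}$ for all $k$.
\end{enumerate}
\end{theorem}

\noindent\emph{Idea.} Parts (a)--(d) are Table~\ref{tab:axioms} read at one anchor. Parts (g) and (h) are read off the difference word. For (j), a difference of two triangles vanishes on all Williams rows except one reversal pair.

\medskip
The \emph{trace retention} of $H$ on a subspace is the mean of $\|P_Hv\|^2$ over an orthonormal basis of that subspace.

\begin{propA}[The numerical clauses]\leavevmode
\begin{enumerate}
\setlength{\itemsep}{1pt}
\item[(1)] For $\nu=(K-1,1),(K-2,2),(K-2,1,1)$, the dimensions in Theorem~\ref{thm:1}(iii) are $(0,2,3)$ at $K=4$ and $(0,18,20)$ at $K=6$ for every $H_b$. They are $(0,4,0)$ for $E_4$ and $(0,27,10)$ for $E_6$.
\item[(2)] For even $K\ge4$, the trace retention of $E_K$ on $\Hs{sa}$ is $\frac{(K-2)^2}{K(K-3)}$, which is $1$ at $K=4$ and $8/9$ at $K=6$. On $\Hs{he}$ the projectors of $E_K$ and $H_{b_W}$ differ. Their retentions there are $1/2$ and $5/6$ at $K=4$, and $111/340$ and $7/20$ at $K=6$.
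\item[(3)] There are $8$ seeds with (P) but not (R) at $K=4$, and $168$ at $K=6$. At $K=6$ there are $48$ seeds with (R), $132$ with (A), and $24$ directed terraces, all with (R).
\end{enumerate}
\end{propA}

\section{Comparison: What the Proof No Longer Needs}\label{sec:compare}

Table~\ref{tab:compare} sets the two proofs side by side. Appendix~\ref{app:proofs} assumes no result of \citet{yuan}. Beyond linear algebra it uses one textbook fact, the decomposition of the regular representation, and only for Theorem~\ref{thm:1}(iii).

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lp{0.42\textwidth}p{0.35\textwidth}@{}}
\toprule
Step & \citet{yuan} & This paper\\
\midrule
Lemmas & commutation, Hodge split, seven-piece decomposition, rotation shift, isotypic projectors & identities \eqref{eq:anchor} and \eqref{eq:triangle}\\
1(iii) & trace of a product of two projectors & rank on one irreducible copy\\
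1(iv) & shift formula and a unary computation & immediate from the lemmas\\
2(a)--(d) & one computation per axiom & immediate from the lemmas\\
2(g)--(h) & case analysis; $b_A$ by computation & difference words\\
2(j) & convolution and the Fourier spectrum of a square wave & one subtraction\\
Constants & machine enumeration and dense projectors & by hand\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients of the two proofs.}}
\label{tab:compare}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Order averaging.} The theorems, and the only earlier proof we know, are due to \citet{yuan}. They also remark that the axioms survive relabeling and that triangles span curl. We make these two remarks carry the proof. The observation that a triangle of consecutive labels is a square wave along the Williams rows is theirs as well; our change is to subtract two such waves. Our arguments for Theorem~\ref{thm:1}(i)--(ii), Theorem~\ref{thm:2}(e), (f), (i) and the easy direction of (j) are essentially theirs. \citet{fitas} studies a complementary question, the worst-case variance of balanced designs.

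\paragraph{Designs and terraces.} Expressing balance as orthogonality to an invariant space is a standard principle of design theory. For sets of permutations, see \citet[Theorem~4]{martin}. Lemma~\ref{lem:anchor} is an elementary instance. Counting adjacencies by differences goes back to \citet{williams} and \citet{gordon}; see also \citet{bailey}. Directed terraces with (R) correspond to the symmetric sequencings of \citet{anderson}.

\paragraph{Cycles in rankings.} Identity~\eqref{eq:triangle} is the familiar split of pairwise comparisons into a Borda part and a cyclic part \citep{zwicker,jiang}, written for a single order. We do not need the split to be orthogonal.

\section{Conclusion}

The blind-spot theorems become short once each mode is given by generators that relabeling permutes. The method also handles new axioms at no extra cost. Applied to triangles, it shows that a design removes all curl iff every triple takes its two circular orientations equally often, whether or not slots are balanced.

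\section*{Limitations}

We do not revisit the estimators (Theorem~3), the randomized designs or the experiments of \citet{yuan}. Our comparison is with their November 2026 text. The preprint has since been listed as \emph{The Rotation Blind Spot: Why LLM Order Averaging Needs Reversal}, and we have not seen that version's proofs. Their Theorem~1(iii) mentions that non-conjugate subgroups such as $E_6$ have different profiles. We prove this for $E_4$ and $E_6$, and it should not be read as a general converse. In $S_6$, the groups $\langle(01)(23),(02)(13)\rangle$ and $\langle(01)(23),(01)(45)\rangle$ have the same cycle types, hence the same profile, but only the first has fixed points.

\appendix
\section{Complete Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}\label{app:lemmas}

The \emph{relabeling} of $v$ by $\sigma\in S_K$ is $v^\sigma(\pi)=v(\sigma\pi)$. Each family in Table~\ref{tab:axioms} is closed under relabeling, which just applies $\sigma^{-1}$ to the indices $x$, $y$ and $\tau$.

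\begin{lemma}[One anchor]\label{lem:anchor}
Let a family of functions be closed under relabeling. Then $T_D$ annihilates its span iff each member sums to zero over $D$. In particular, each axiom in Table~\ref{tab:axioms} holds iff $T_D$ annihilates the space beside it.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:anchor}
(T_Dv)(\sigma)=\tfrac1m\textstyle\sum_{d\in D}v^\sigma(d),
\end{equation}
and as $v$ and $\sigma$ vary, $v^\sigma$ runs over exactly the given family.
\end{proof}

Set $\phi_{xx}=0$ and define the \emph{triangle} $\psi_{xyz}=\phi_{xy}+\phi_{yz}+\phi_{zx}$. It vanishes if two indices coincide. Otherwise it is $+1$ when the three items appear as $xyz$, $yzx$ or $zxy$, and $-1$ when they do not. So rotation fixes it and reversal negates it.

\begin{lemma}[Triangles]\label{lem:triangle}
The triangles span $\Hs{curl}$, and $\Hs{un}+\Hs{curl}=\Hs{un}+\Hs{prec}$.
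\end{lemma}
\begin{proof}
The coefficient matrix of a triangle has zero row sums, so triangles lie in $\Hs{curl}\subseteq\Hs{prec}$. Since $\sum_z\phi_{xz}=K-1-2p_x$, summing the definition of $\psi_{xyz}$ over $z$ gives
\begin{equation}\label{eq:triangle}
K\phi_{xy}=2(p_y-p_x)+\textstyle\sum_z\psi_{xyz}.
\end{equation}
As $p_y-p_x\in\Hs{un}$, the second claim follows. For the first, multiply \eqref{eq:triangle} by $B_{xy}$ and sum over $x,y$. If $B$ is skew with zero row sums, the position terms cancel and only triangles remain.
\end{proof}

\subsection{Theorem 1: Blind Spots}\label{app:thm1}

\begin{proof}
(i) We have $T_{gH}=R_gP_H$, and $R_g$ is an isometry.

(ii) $P_H$ replaces a function by its mean on each of the $K!/m$ cosets $\pi H$, which is orthogonal projection onto $\Fix(H)$. Centering removes one dimension. For probability vectors the coordinates of $f_0$ sum to zero, leaving $C-1$ free coordinates.

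(iii) In the regular representation, $I_\nu$ is a direct sum of $d_\nu$ copies of $\nu$ \citep[Lectures 2 and 4]{fulton}. On each copy, $P_H$ is a projector, so its rank equals its trace $\mult_\nu(H)$. This gives the dimensions, and (ii) gives their sum. Conjugation preserves traces.

(iv) Rotation fixes triangles, which span $\Hs{curl}$. The design $\langle c\rangle$ satisfies (S), so it annihilates $\Hs{un}$ by Lemma~\ref{lem:anchor}.

(v) Since $R_\rho^3=I$, the inverse of $\frac12(I+R_\rho)$ is $I-R_\rho+R_\rho^2$.
\end{proof}

\subsection{Theorem 2: Axioms, Seeds, and Row Weights}\label{app:thm2}

\begin{proof}
(a)--(d) Lemma~\ref{lem:anchor} gives the unconditional equivalences. It also gives the two that assume (S), because modulo $\Hs{un}$ the space $\Hs{curl}$ equals $\Hs{prec}$ (Lemma~\ref{lem:triangle}) and $\Hs{sa}$ equals $\Hs{adj}$ (by definition). Since $\Hs{prec}\subseteq\Hs{odd}$, (R) implies (P).

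(e) Under (S), $m/K$ is a count. Under (R), the rows split into pairs $\{d,dr\}$.

(f) The function $f_0-h_+$ lies in $\Hs{un}+\Hs{odd}+\Hs{sa}$, which $T_D$ annihilates. An average of isometries cannot increase the norm of $h_+$. For cosets, use $T_{gH}=R_gP_H$.

(g) The rows of $D_b$ are the translates $b+t$. They satisfy (S), and they are exactly the orders with difference word $\delta$. Reversing an order reverses and negates its word. Hence
\[
\text{(R)}\iff\delta_{K-2-s}=-\delta_s\text{ for all }s\iff br\in D_b\iff r\in H_b.
\]
The only involution in the cyclic group $H_b$ is $\zeta_b^n$. So the last condition means $r=\zeta_b^n$, that is, $br=c^nb$. Evaluating this at $n-1$ gives $\delta_{n-1}=n$.

Each letter equal to $j$ puts $x+j$ directly after $x$ in exactly one row. So $\{x,x+j\}$ is adjacent in $N_j+N_{-j}$ rows, and (A) requires this to be $2$. Under (R) we have $N_j=N_{-j}$, and the condition becomes $N_j=1$ for all $j\ne0$.

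(h) The Williams word is $(1,K-2,3,K-4,\dots,2,K-1)$. Like the other words in Table~\ref{tab:seeds}, it has distinct letters, and letters at mirror positions sum to zero. So (g) gives (S), (R) and (A), and (e) gives minimality. The orthogonal projector $P_{H_b}=R_b^{-1}T_{D_b}$ then annihilates $\Hs{un}+\Hs{odd}+\Hs{sa}$, so the blind spot lies in $\Hs{he}$. Theorem~\ref{thm:1}(ii) gives its dimension.

If $H_{b_A}=H_{b_W}$, then $\theta=b_Ab_W^{-1}$ satisfies $\theta c=c^q\theta$ for some $q$. This says $\theta(x+1)=\theta(x)+q$, so the word of $b_A$ is $q$ times that of $b_W$. But $2\delta_0+\delta_1$ is $0$ for $b_W$ and is $3,4,4$ for the three seeds $b_A$. So the subgroups differ. The centered indicator of $H_{b_W}$ is therefore in the blind spot of $H_{b_W}$ and not in that of $H_{b_A}$, and its two risks differ.

(i) The $K$ maps $s\mapsto2j+s$ and $s\mapsto2j-1-s$ are closed under composition, so they form $E_K$. By parity, exactly one sends a given $s$ to a given $x$, which is (S). As $r\in E_K$, (R) and (P) hold. The two rows with index $j$ are the cycle $0,1,\dots,K-1$ cut at the edge $\{2j-1,2j\}$ and read in either direction. This gives the adjacency counts and the error $1-2/K$. The annihilation claims follow from (a), (c) and (d).

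The isometry $R_r$ preserves $\Hs{un}$ and fixes each $\alpha_{xy}$, so it fixes the component of $\alpha_{xy}$ orthogonal to $\Hs{un}$. Thus $\Hs{sa}$ is even and orthogonal to $\Hs{un}+\Hs{odd}$. It follows that $f_0-a-h_+\in\Hs{un}+\Hs{odd}$, which gives the risk formula. Finally, $P_H$ fixes the sign character if $H$ contains only even permutations, and annihilates it otherwise. The signs of $c^2$, $r$ and $\zeta_{b_W}$ are $1$, $(-1)^n$ and $-1$.

(j) If $w_k=w_{k+n}$ for all $k$, then $r=\zeta^n$ gives $T_w=\sum_{k<n}w_kR_{\zeta^k}(I+R_r)$. This annihilates all odd functions, including curl.

For the converse, consider row $k$ of the Williams square,
\[
b_W\zeta^k=c^kb_W=(k,\,k+1,\,k-1,\,k+2,\,k-2,\,\dots).
\]
It lists $k,k-1,\dots,k-n$ in that order, so $\psi_{1,0,-1}=1$ on rows $1,\dots,n-1$. Row $0$ begins $0,1,-1$, so the value there is $-1$. Row $k+n$ is row $k$ reversed. Hence $\psi_{1,0,-1}$ is $+1$ exactly on rows $1,\dots,n$. Shifting labels, $\psi_{t+1,t,t-1}$ is $+1$ exactly on rows $t+1,\dots,t+n$. The curl function
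\[
v_t=\psi_{t,t-1,t-2}-\psi_{t+1,t,t-1}
\]
is therefore $2$ on row $t$, $-2$ on row $t+n$, and $0$ on all other rows. So $(T_wv_t)(b_W)=2(w_t-w_{t+n})$, and this vanishes if $T_w\Hs{curl}=0$.
\end{proof}

\section{Exact Constants by Hand}\label{app:constants}

This appendix proves Proposition~A and replaces machine computations of \citet{yuan}. Appendix~\ref{app:proofs} does not depend on it. Throughout, $K=2n\ge4$.

\subsection{Isotypic Profiles}

We use three standard decompositions under permutation of indices \citep[Lecture 4]{fulton}. Vectors form $(K)\oplus(K-1,1)$. Symmetric matrices with zero diagonal form $(K)\oplus(K-1,1)\oplus(K-2,2)$. Skew matrices form $(K-1,1)\oplus(K-2,1,1)$.

Both $H_b$ and $E_K$ act simply transitively on the $K$ labels. Such a group has $K-1$ orbits on ordered pairs of distinct labels, one for each nonidentity element, and swapping the pair inverts that element. If the group has $\iota$ involutions, its invariants in the three spaces thus have dimensions $1$, $(K-1+\iota)/2$ and $(K-1-\iota)/2$. The three multiplicities are therefore
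\[
0,\qquad(K-3+\iota)/2,\qquad(K-1-\iota)/2.
\]
Here $\iota=1$ for $H_b$, and $\iota=3$ for $E_4$ and $E_6$. The last two degrees are $2,3$ at $K=4$ and $9,10$ at $K=6$. This proves (1).\qed

\subsection{Trace Retentions}

For symmetric $M$ with zero diagonal, put $a_M(\pi)=\sum_{s=0}^{K-2}M_{\pi(s)\pi(s+1)}$. Write $M=B+Z$, where $B$ has zero row sums and $Z_{xy}=z_x+z_y$ off the diagonal. This is possible because the two classes are orthogonal complements. The function $a_Z=2\sum_xz_x-z_{\pi(0)}-z_{\pi(K-1)}$ is unary up to a constant. Each $X_s=B_{\pi(s)\pi(s+1)}$, $s\in\Z_K$, has conditional mean zero given any event $\pi(t)=x$, so $a_B$ is centered and orthogonal to $\Hs{un}$. Hence $\Hs{sa}$ consists of the functions $a_B$.

For $x\ne y$, zero row sums give $\sum_{z\notin\{x,y\}}B_{yz}=-B_{xy}$ and $\sum_{z,z'\notin\{x,y\}}B_{zz'}=2B_{xy}$. So for equal, neighboring and disjoint edges $\{s,s+1\}$ and $\{t,t+1\}$, the moments $\mathbb EX_sX_t$ are in the ratio $(K-2)(K-3):-(K-3):2$. If $B\ne0$ and $\sum_sg_s=K-1$, then $\|\sum_sg_sX_s\|^2$ is a positive multiple, independent of $g$, of
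\[
Q(g)=2(K-1)+(K-4)\textstyle\sum_sg_s^2-2\sum_sg_sg_{s+1}.
\]
For $a_B$ we have $g=(1,\dots,1,0)$ and $Q=(K-2)(K-3)$. For $P_{E_K}a_B$, the counts in Theorem~\ref{thm:2}(i) show that $g$ alternates between $1$ and $1-2/K$, so $Q=(K-2)^3/K$. The ratio is the claimed retention. Also $a_B\ne0$ for $B\ne0$, so $\dim\Hs{sa}=\binom K2-K$, and $\Hs{sa}$ contributes $(K-2)^2/2$ to the trace of $P_{E_K}$.

Both projectors have trace $(K-1)!-1$ on $L^2_0$. For Williams, all of it comes from $\Hs{he}$. For $E_K$, all but $(K-2)^2/2$ does. So the projectors differ on $\Hs{he}$, and it remains to find its dimension.

A unary function has the form $\sum_sA_{\pi(s),s}$ with $A$ of zero row and column sums. The matrix is unique, since the conditional mean given $\pi(s)=x$ is $\frac K{K-1}A_{xs}$. The function is even iff mirror columns of $A$ agree, which leaves $(K-1)(n-1)$ dimensions. Therefore
\[
\dim\Hs{he}=K!/2-1-(K-1)(n-1)-K(K-3)/2,
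\]
which is $6$ at $K=4$ and $340$ at $K=6$. The retentions are $3/6$, $5/6$, $111/340$ and $119/340$. This proves (2).\qed

\subsection{Seed Counts}

Translating or negating the labels of a seed preserves each axiom and the directed-terrace property.

\paragraph{Axiom (R).} By Theorem~\ref{thm:2}(g), the first half of the seed takes one label from each pair $\{x,x+n\}$ and determines the second half. This gives $2^nn!$ seeds, which is $8$ at $K=4$ and $48$ at $K=6$.

\paragraph{Axiom (P).} The condition is $\sum_x\phi_{x,x+j}(b)=0$ for $1\le j<n$, since the sum for $j=n$ always vanishes. Translate so that $b(0)=0$. At $K=4$ the condition is $\phi_{12}+\phi_{23}=0$, which says that $2$ is not between $1$ and $3$. This gives $4\cdot4=16$ seeds, of which $8$ lack (R).

At $K=6$, also negate so that $2$ precedes $4$. The condition for $j=2$ becomes $\psi_{135}=-1$, so the odd labels appear as $531$, $315$ or $153$. The condition for $j=1$ is $(\phi_{12}+\phi_{23})+(\phi_{34}+\phi_{45})=0$. The first bracket is $2\phi_{13}$ if $2$ lies between $1$ and $3$, and zero otherwise. The second behaves likewise. Number the gaps around the odd labels $0$ to $3$ from the left. The admissible pairs of gaps for $2$ and $4$ are:
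\begin{center}\small
\begin{tabular}{@{}ll@{}}
$531$: & $00,\ 02,\ 03,\ 12,\ 13,\ 33$\\
$315$: & $00,\ 03,\ 11,\ 12,\ 23,\ 33$\\
$153$: & $00,\ 01,\ 03,\ 12,\ 22,\ 33$
\end{tabular}
\end{center}
So $12\cdot18=216$ seeds have (P), of which $168$ lack (R).

\paragraph{Axiom (A) at $K=6$.} The word must have one letter $3$, two letters $\pm1$ and two letters $\pm2$. Translate so that the step of size $3$ goes from $0$ to $3$, and negate so that $2$ precedes $4$. The condition then says that the seed has four runs of constant parity, and that neither $\{1,4\}$ nor $\{2,5\}$ is adjacent. Four parity patterns start with an even label and offer two places for $03$. Four start with an odd label and offer one. Writing $*$ for $1$ or $5$, the twelve cases and their completions are:
\begin{center}\small
\begin{tabular}{@{}ll@{\qquad}ll@{\qquad}ll@{}}
\texttt{0324**} & 032451 & \texttt{2*403*} & none & \texttt{*03*24} & 503124\\
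\texttt{03*24*} & 031245 & \texttt{2**403} & 215403 & \texttt{*203*4} & \textbf{120354}\\
\texttt{2034**} & 203451 & \texttt{24*03*} & 245031 & \texttt{**0324} & \textbf{150324}, 510324\\
\texttt{203*4*} & none & \texttt{24**03} & 245103 & \texttt{**2034} & 512034
\end{tabular}
\end{center}
This gives $12\cdot11=132$ seeds. Only the two in bold have distinct letters, and their words $(1,4,3,2,5)$ and $(4,1,3,5,2)$ meet the mirror condition for (R). So there are $24$ directed terraces, all with (R). This proves (3).\qed

\end{document}
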